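# The Limits of Exact Inference in the Bayesian Canadian Traveler Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian Canadian Traveler Problem (BCTP), a traveler crosses a network whose roads are blocked according to a correlated prior. The HSPD algorithm of Lim, Hsu and Lee needs the prior only to evaluate probabilities of partial road configurations. Even with exact subroutines, it can lose a factor of order $\log P$, where $P$ is the total of the integer prior weights. We determine how far any planner with this kind of access can reduce the loss. For undirected networks with at most $m$ roads, $Q\ge m^8$ exact probability queries per trip and unrestricted computation, the best worst-case approximation ratio is
$$\Theta\left(1+\frac{\min\{m,\log P\}}{\log Q}\right).$$
The lower bound uses no complexity assumption. It holds for every $Q\ge m$, against randomized planners that know the support of the prior, on planar networks with unit lengths. The upper bound uses only posterior samples, together with exhaustive search.

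## 1 INTRODUCTION

The Canadian Traveler Problem asks for a short route to a destination when some roads are blocked and each blockage is discovered only on arrival [16]. In the Bayesian version, BCTP, the blockages are correlated, so a detour to inspect one road may reveal the state of many others [13].

Lim, Hsu and Lee [13] approach BCTP with *Hedged Shortest Path under Determinization* (HSPD). Each round either reaches the destination or halves the probability of the configurations that remain possible. If the prior has integer weights with total $P$, HSPD has ratio $O(\log^{2+\epsilon}|\mathcal V|\log^2P)$ on a network with site set $\mathcal V$. Most of this loss comes from an orienteering subroutine. With an exact subroutine the ratio is at most $4(\log P+1)$, which reflects the number of rounds.

HSPD does not need a list of all configurations. It needs only the *version space function* $\varphi$, which gives the probability of a partial configuration. It can therefore run on very large models with tractable inference, such as the mixture model in the experiments of [13]. For these models $\log P$ can be as large as the number of roads, and [13] notes that the guarantee becomes weak. Could a better use of inference remove the factor $\log P$?

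We show that $Q$ evaluations of $\varphi$ can divide this factor by order $\log Q$, and by no more. This holds for undirected networks with $m$ roads, $Q\ge m^8$ and $\log Q\le\log P\le m$, with no limit on computation. When $\log P=m$, polynomially many queries leave a ratio of $\Omega(m/\log m)$, although ignoring the prior already gives $O(m)$. A ratio polylogarithmic in $m$ then requires $2^{m/\operatorname{polylog}m}$ queries. The lower bound also covers planners that see the prior through sampled configurations, such as rollout-based tree search. It does not cover algorithms that inspect a description of the prior.

The difficulty is that the answers are exact. A planner can detect arbitrarily weak correlations, subtract overlapping queries to isolate single configurations, and read the low-order digits of integer counts.

Our construction rests on three ideas. First, a few hidden roads determine the correct route through a random table and two random parity maps. This rule is planted only on a sparse set of configurations. Second, a still sparser set carries large random weights. These weights have little total probability, but they mask every linear combination of queries, apart from its values on a few exposed configurations. Third, we enlarge the span of the queries so that integer answers can be simulated from real ones. The enlargement preserves the cancellations that hide the parities.

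The matching planner draws posterior samples and selects a small policy tree that is likely either to reach the destination or to shrink the version space by a factor $Q^{\Omega(1)}$.

## 2 RELATED WORK

Polychronopoulos and Tsitsiklis [17] studied shortest paths with an explicit list of correlated scenarios. With such a list, BCTP is NP-complete [13]. With independent blockages, the problem is PSPACE-complete [9]. Approximation algorithms for explicit scenario lists are also known for adaptive TSP and adaptive submodular routing [11, 15]. Belgi and Nutov [3] recently gave a polynomial-time logarithmic approximation for submodular orienteering. Such advances improve the subroutine of HSPD, whereas our result concerns the loss that remains when the subroutine is exact.

Lower bounds for black-box distributions are known for adaptive TSP ([14], as reported in [11]), correlated Pandora's box [4] and Bayesian optimal stopping [1]. They concern algorithms that receive samples. Conditional samples from subcubes have been studied for learning junta distributions [5], and exact probabilities can simulate such samples. Anari, Gao and Rubinstein [2] use the same exact oracle as we do and bound the number of parallel rounds needed for sampling. Their hard distributions are affine subspaces, which polynomially many adaptive queries can learn completely. We know of no earlier query–approximation trade-off for BCTP.

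Several of our tools come from elsewhere. A random table on hidden coordinates, evaluated on a sparse random support, appears in distribution-free junta testing [6]. Orthogonalizing queries against Gaussian noise is standard in sketching lower bounds. Gribelyuk et al. [10] transfer such bounds to integer inputs by enlarging a sketch until its kernel has a short integer basis. Our Lemmas 2 and 3 adapt that idea, using the shift property of Laplace noise from differential privacy [8]. Lemma 5 is in the spirit of bounding leverage scores by uniform sampling [7].

The upper bound combines uniform convergence over small policy trees, as in DESPOT [19], with a doubling analysis of the kind used in [15]. Li, Liang and Mussmann [12] also use exhaustive search over partial trees to improve approximation ratios, for explicit decision tree instances.

## 3 BCTP WITH AN INFERENCE ORACLE

A network is a connected undirected graph with at most $m$ roads of positive length, a start $s$ and a destination $t\ne s$. The definition in [13] uses directed graphs, but HSPD retraces its steps, so we take roads to be two-way. A *configuration* $h$ declares each road open or blocked. On reaching a site, the traveler sees the states of its incident roads.

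The prior $p$ is proportional to nonnegative integer weights $w(h)$ with total at most $P$. The destination is reachable in every configuration of the support $\mathcal H$. We fix an optimal deterministic policy $\pi^*$ for the known prior, write $C^*(h)$ for its cost on $h$, and put $\mathrm{OPT}=\mathbb E\,C^*(h)$. Logarithms are binary unless written $\ln$.

A *query* specifies states $x_{\mathcal A}$ for any set $\mathcal A$ of roads. Its answer is the exact number
$$\varphi(x_{\mathcal A})=\Pr_{h\sim p}[h\text{ agrees with }x_{\mathcal A}].$$
A *$Q$-query planner* knows the network and the bounds $m$ and $P$, but not the weights. It may randomize, compute without limit, and interleave queries with moves. On every trip it must reach $t$ using at most $Q$ queries. Its ratio is its expected cost divided by $\mathrm{OPT}$.

We use two elementary facts. A configuration can be drawn from any posterior with $m+1$ queries, by sampling one road at a time. Also, ratio $O(m)$ needs no queries: run depth-first search on the open roads of length at most $B$, and double $B$ until $t$ is found.

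### 3.1 Query Complexity

Let $\rho(m,P,Q)$ be the infimum, over $Q$-query planners, of the worst-case ratio on these instances. Put
$$H=\min\{m,\log P\},$$
so that $\log|\mathcal H|\le H$.

**Theorem 1.** *For all $m,P\ge2$ and $Q\ge m^8$,*
$$\rho(m,P,Q)=\Theta(1+H/\log Q),$$
*with absolute constants.*

Every ratio is at least 1, so this follows from Theorem 2 in Section 5 and Theorem 3 in Section 6.

## 4 A MASKED PRIOR

Let $q$ be a sufficiently large power of two, and let $M$ be an integer with
$$10^5\ln q\le M\le q.$$
In Sections 4 and 5, $o(1)$ tends to zero as $q\to\infty$, uniformly over $M$ and over the algorithms considered. Set
$$N=2^{3M},\qquad n=2^{\lfloor M/100\rfloor},\qquad k=280\ln q,$$
$$K=q^4,\qquad r=q^{28},\qquad\lambda=q^{-24},\qquad D=2Kr.$$
Note that $n\ge q^{600}$, that $r$ divides $n$, and that $12k<M$.

**The network.** All roads have length 1. There are $3M$ *sensor* sites, each joined to $s$ by a road that is always open. Sensor $i$ also has a dead-end road, whose state is a bit $x_i$. There are $L$ *exit* sites, where $L$ is the power of two in $(M/2,M]$. Each exit is joined to $s$ by a road that is always open, and to $t$ by an uncertain road. Exactly one road into $t$ is open. Up to lengths, this is the planar network used for NP-hardness in [13]. It has at most $8M$ roads.

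Index the exits by $Y=\mathbb F_2^{\log L}$. A configuration is a pair $(x,y)\in\Omega\times Y$, where $\Omega=\{0,1\}^{3M}$ and $y$ is the open exit. Split $x$ into blocks $x^0,x^1,x^2$ of $M$ bits each. Let $\mu$ be the uniform measure on $\Omega$.

**The hidden rule.** Choose $J$, $R_1$ and $R_2$ independently, as follows.

- $J$ contains each coordinate of block 0 independently with probability $k/M$.
- $R_1$ has $M$ independent columns. Each is drawn uniformly from $Y$ with probability $k/M$, and is zero otherwise.
- $R_2$ is drawn in the same way with probability $12k/M$.

Then choose a uniformly random table $\Gamma:\{0,1\}^J\to Y$ and define
$$\eta(x)=\Gamma(x^0_J)+R_1x^1+R_2x^2,\qquad f_y(x)=\mathbf 1[\eta(x)=y]-\frac1L.$$
We call $x^0_J$ the *address* of $x$.

**The weights.** Independently of the rule, draw $n$ independent uniform points of $\Omega$. Let $X$ consist of all of them and $Z$ of the first $n/r$. The configurations $(x,\eta(x))$ with $x\in X$ are *planted*. Put $\sigma(x)=1/\lambda$ on $Z$ and $\sigma(x)=1/N$ elsewhere. Define real weights $g$ and integer weights $w$ by
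$$g(x,y)=\mathbf 1[(x,y)\text{ is planted}]+\sigma(x)\bigl(M+\xi(x,y)\bigr),$$
$$w(x,y)=\lfloor N^6g(x,y)\rfloor+\zeta(x,y).$$
The $\xi(x,y)$ are standard Gaussians. The $\zeta(x,y)$ are integers with $\Pr[\zeta(x,y)=j]\propto\exp(-|j|/N^3)$. These variables are independent of each other and of all earlier choices. The prior is proportional to $w$.

## 5 ANALYSIS

We first show that a traveler who knows the prior pays $O(\log q)$. We then show that $q$ queries are unlikely to locate a small useful set of sensors. Without such a set, a planner pays $\Omega(M)$.

**Lemma 1.** *With probability $1-o(1)$, the following hold.*

*(a) Any two of the $n$ sampled points differ in at least $M/4$ coordinates of block 0.*

*(b) All weights are positive, their total is at most $2^{19M}$, and each planted configuration has probability at least $1/(2n)$.*

*(c) $\mathrm{OPT}\le56k+4$.*

*Proof.* By Hoeffding's inequality, (a) fails with probability at most $n^2e^{-M/8}=o(1)$.

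With probability $1-o(1)$, every $|\xi(x,y)|\le M/2$ and every $|\zeta(x,y)|\le N^4$. Since $N^6\sigma(x)\ge N^5$, we then have
$$0<w(x,y)-N^6\,\mathbf 1[(x,y)\text{ is planted}]\le2MN^6\sigma(x).$$
These excess weights sum to at most $2MLN^6(n/q^4+1)\le N^6n/M$. The total weight is thus at most $2N^6n\le2^{19M}$, and (b) follows. Moreover, the unplanted configurations have total probability at most $1/M$.

The rule $\eta$ uses only $J$ and the coordinates with nonzero columns in $R_1$ or $R_2$. By a Chernoff bound, there are at most $28k$ of these with probability $1-o(1)$. A traveler can read them and try exit $\eta(x)$ at cost at most $56k+2$. With probability at most $1/M$ he must also try the other exits, at further cost at most $2L\le2M$. This proves (c). □

### 5.1 From Integer Answers to Real Answers

A *cube* is a subset of $\Omega$ obtained by fixing some coordinates. A *cube algorithm* is a randomized algorithm that knows $X$ and $Z$ and adaptively names cubes $C_1,\dots,C_q$. After naming $C_i$, it learns $\sum_{x\in C_i}w(x,y)$ for every $y\in Y$. Once it has named $\Omega$, it can answer any query to $\varphi$ by naming one more cube.

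Given $C_1,\dots,C_i$, define subspaces of $\mathbb R^\Omega$ by
$$\mathcal K_i=\operatorname{span}\Bigl\{\kappa\in\{-1,0,1\}^\Omega:\ \sum_{x\in C_j}\kappa(x)=0\text{ for all }j\le i\Bigr\},\qquad\mathcal U_i=\mathcal K_i^\perp.$$
We call $\mathcal U_i$ the *closure* of the list. It contains the indicators of the cubes, and $\mathcal U_{i-1}\subseteq\mathcal U_i$, with $\mathcal U_0=\{0\}$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal U_i$, applied to an array separately for each $y$.

**Lemma 2.** *The closure of a list of at most $q$ cubes has dimension at most $q^2$.*

*Proof.* Let the dimension be $d$. There are $d$ points of $\Omega$ on which functions in the closure take arbitrary prescribed values. Hence no nonzero vector of $\mathcal K_i$ is supported on these points.

If two different subsets of these points met each cube in equal numbers, the difference of their indicators would be such a vector. Therefore $2^d\le(d+1)^q$, which implies $d\le q^2$ for large $q$. □

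**Lemma 3.** *For every cube algorithm there is a randomized algorithm that receives $\Pi_ig$ after naming $C_i$, in place of the integer answers, with the following property. For all fixed $X,Z,g$, the lists of cubes named by the two algorithms are within total variation distance $o(1)$.*

*Proof.* We may give the cube algorithm all of $\Pi_iw$ at step $i$, since this determines all its answers so far. For any real array $g'$, let $\Pr_{g'}$ be the law of $w=\lfloor N^6g'\rfloor+\zeta$. This law gives positive probability to every integer array.

Fix a list of cubes and suppose that $\Pi_ig=\Pi_ig'$. For each $y$, expand $N^6(g-g')(\cdot,y)$ in a basis of $\mathcal K_i$ consisting of at most $N$ vectors with entries in $\{-1,0,1\}$. Rounding the coefficients gives an integer array $\kappa$ with
$$\Pi_i\kappa=0,\qquad\bigl\|\lfloor N^6g\rfloor-\lfloor N^6g'\rfloor-\kappa\bigr\|_\infty\le N+1.$$
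Shifting $\zeta$ by an integer array with entries of size at most $N+1$ changes each probability by a factor at most $e^\varepsilon$, where $\varepsilon=LN(N+1)/N^3$. So $\Pr_g$ and $\Pr_{g'}$ agree within this factor on every event determined by $\Pi_iw$.

At step $i$, the new algorithm sets $g'=\Pi_ig$. It draws a value of $\Pi_iw$ under $\Pr_{g'}$, conditioned on the value of $\Pi_{i-1}w$ that it supplied before, and passes this value to the cube algorithm. In the true interaction, the next answer has the same description with $g$ in place of $g'$. The two conditional laws agree within a factor $e^{2\varepsilon}$. The laws of the whole interactions thus agree within a factor $e^{2q\varepsilon}=1+o(1)$. □

### 5.2 What the Noise Hides

Let $\mathcal S$ be the family of all sets $\{x:u(x)>\tau\}$, where $\tau\in\mathbb R$ and $u$ lies in the closure of some list of at most $q$ cubes. This family contains every cube and does not depend on the random instance.

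**Lemma 4.** *With probability $1-o(1)$, for all $S\in\mathcal S$ and $y\in Y$,*
$$n\mu(S)\le r\,(2|S\cap Z|+K),\qquad|S\cap X|\le2n\mu(S)+K,\tag{1}$$
$$\Bigl|\sum_{x\in S\cap X}f_y(x)-n\,\mathbb E_\mu[\mathbf 1_Sf_y]\Bigr|\le\sqrt{Kn\mu(S)}+K.\tag{2}$$

*Proof.* The threshold sets of a $d$-dimensional function space have VC dimension at most $d+1$. By Sauer's lemma [18], there are at most $(N+1)^{d+1}$ of them. There are at most $(3^{3M}+1)^q$ lists of cubes, so Lemma 2 gives $\ln|\mathcal S|=O(q^3)$.

Fix $\eta$, $S$ and $y$, and count sampled points with multiplicity. The first inequality in (1) is trivial unless $n\mu(S)/r\ge K$. In that case it fails with probability at most $e^{-K/8}$, by a Chernoff bound. The second fails with probability at most $e^{-K/3}$. The sum in (2) has $n$ independent terms, each of size at most 1 and variance at most $\mu(S)$. By Bernstein's inequality, (2) fails with probability at most $2e^{-K/4}$.

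Since $K=q^4$, a union bound applies. The sampled points are distinct with probability $1-o(1)$ by Lemma 1(a). □

Call $(X,Z)$ *regular* if it satisfies Lemma 1(a) and (1). Regularity does not involve the hidden rule. Call a function $u$ *normalized* if it lies in the closure of a list of at most $q$ cubes and
$$\sum_x\sigma(x)^2u(x)^2=1.$$
Let $\bar u$ be $u$ clipped to the interval $[-\lambda,\lambda]$. We say that $u$ *exposes* $x\in X$ if $|u(x)|>\lambda$.

**Lemma 5.** *Let $(X,Z)$ be regular and $u$ normalized. Then $\mu(|u|>\lambda)\le2D/n$, and $u$ exposes at most $5D$ points. If (2) also holds, then for every $y$,*
$$\Bigl|\sum_{x\in X}\bar u(x)f_y(x)-n\,\mathbb E_\mu[\bar uf_y]\Bigr|\le2q^{-5}.$$

*Proof.* Normalization gives $\sum_{x\in Z}u(x)^2\le\lambda^2$. Hence at most $\lambda^2/\tau^2$ points of $Z$ have $u>\tau$. By (1),
$$n\,\mu(u>\tau)\le r(2\lambda^2/\tau^2+K)\le D\lambda^2/\tau^2\qquad(0<\tau\le\lambda).$$
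The same holds for $-u$. Taking $\tau=\lambda$ proves the first claim. By (1) again, at most $4D+2K\le5D$ points are exposed.

For the last claim, write
$$\bar u=\int_0^\lambda\bigl(\mathbf 1[u>\tau]-\mathbf 1[-u>\tau]\bigr)\,d\tau.$$
Apply (2) to each threshold set and split the integral at $\lambda/\sqrt n$. The error is at most
$$2\lambda\bigl(\sqrt K+\sqrt{KD}\,\ln\sqrt n+K\bigr)\le\lambda q\sqrt{KD}=\sqrt2\,q^{-5}.\qquad\square$$

It remains to control $\mathbb E_\mu[\bar uf_y]$. A cube is *narrow* if it leaves at least $M/2$ coordinates of block 1 free, and *wide* otherwise. A narrow cube is a *hit* if the columns of $R_1$ at those free coordinates do not span $Y$. On a narrow cube that is not a hit, $\eta$ is exactly uniform.

The two parity maps now play different roles. The first cancels $\bar u$ outside a small region. The second is independent of that region and cancels most of what lies inside it.

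**Lemma 6.** *Fix a regular $(X,Z)$, a list of at most $q$ cubes, and a normalized $u$ in its closure. With probability at least $1-q^{-37}$ over $(J,R_1,R_2)$, either the list contains a hit or*
$$n\,\bigl|\mathbb E_\mu[\bar uf_y]\bigr|\le q^{-5}\quad\text{for every }y\text{ and every table }\Gamma.\tag{3}$$

*Proof.* We have $f_y=\frac1L\sum_{a\in Y\setminus\{0\}}(-1)^{\langle a,\eta+y\rangle}$. It therefore suffices to bound $\mathbb E_\mu[\bar u\,(-1)^{\langle a,\eta\rangle}]$ for each $a\ne0$.

Fix $a$ and put $\chi_j(x)=(-1)^{\langle a,R_jx^j\rangle}$ for $j=1,2$. Then $\chi_1$ is the parity of a set $I$ that contains each coordinate of block 1 independently with probability $k/(2M)$. The corresponding probability for $\chi_2$ is $6k/M$.

Partition $\Omega$ into *fibers*, on each of which the coordinates in $I$ vary and all others are fixed. Let $T$ be the union of the fibers that meet $\{|u|>\lambda\}$ or a wide cube of the list. By Lemma 5,
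$$\mu(T)\le2^{|I|}\bigl(2D/n+q2^{-M/2}\bigr)\le2^{|I|}\cdot3D/n.$$

Suppose that the list contains no hit, and let $F$ be a fiber outside $T$. Each narrow cube of the list has a free coordinate in $I$. Flipping that coordinate shows that $\chi_1\mathbf 1_F$ sums to zero on the cube. The wide cubes of the list miss $F$ altogether. Since $\chi_1\mathbf 1_F$ has entries in $\{-1,0,1\}$, it is orthogonal to the whole closure, and so to $u$.

On $F$ we have $\bar u=u$, and $(-1)^{\langle a,\eta\rangle}$ is a constant multiple of $\chi_1$. Thus $F$ contributes zero. Put $\psi=\bar u\chi_1\mathbf 1_T$. If there is no hit, then for every $\Gamma$,
$$\bigl|\mathbb E_\mu[\bar u\,(-1)^{\langle a,\eta\rangle}]\bigr|\le\Psi:=\sum_{b\in\{0,1\}^J}\Bigl|\mathbb E_\mu\bigl[\psi\chi_2\,\mathbf 1[x^0_J=b]\bigr]\Bigr|.$$

We bound $\Psi$ without conditioning on the absence of hits. By Cauchy–Schwarz, with $x$ and $z$ independent and uniform,
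$$\Psi^2\le2^{|J|}\,\mathbb E_{x,z}\bigl[\psi(x)\psi(z)\,\mathbf 1[x^0_J=z^0_J]\,\chi_2(x)\chi_2(z)\bigr].$$
The function $\psi$ does not depend on $R_2$. If $x$ and $z$ differ in $\Delta$ coordinates of block 2, then
$$\mathbb E_{R_2}[\chi_2(x)\chi_2(z)]=(1-12k/M)^\Delta.$$
This lies in $[0,e^{-3k}]$ when $\Delta\ge M/4$, and $\Pr[\Delta<M/4]\le e^{-M/8}$. Hence
$$\mathbb E_{R_2}\Psi^2\le2^{|J|}\lambda^2\bigl(\mu(T)^2e^{-3k}+e^{-M/8}\bigr).$$
The sets $I$ and $J$ are independent, with $\mathbb E\,4^{|I|}\le e^{3k/2}$ and $\mathbb E\,2^{|J|}\le e^k$. Therefore
$$\mathbb E[n^2\Psi^2]\le\lambda^2\bigl(9D^2e^{-k/2}+e^kn^2e^{-M/8}\bigr)\le\lambda^2=q^{-48}.$$
Markov's inequality gives $\Pr[n\Psi>q^{-5}]\le q^{-38}$. A union bound over the fewer than $q$ choices of $a$ completes the proof. □

The preceding lemma concerns a fixed list. We now allow the list to be chosen adaptively.

**Lemma 7.** *Every cube algorithm names a hit with probability $o(1)$.*

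*Proof.* By Lemma 3, we may consider an algorithm that receives $\Pi_ig$. As the closure grows, extend a basis $u_1,u_2,\dots$ of it by a fixed rule, keeping the basis orthonormal for the inner product $\sum_x\sigma(x)^2u(x)u'(x)$. There are at most $q^2$ basis functions, and each is normalized. Receiving $\Pi_ig$ is equivalent to receiving $\sum_xu_j(x)g(x,y)$ for every $y$ and every basis function so far.

After known terms are subtracted, these answers are
$$\sum_{x\in X}u_j(x)f_y(x)+\gamma_{j,y},\qquad\text{where }\gamma_{j,y}=\sum_x\sigma(x)u_j(x)\xi(x,y).$$
The vectors $\sigma u_j$ are orthonormal, and each is determined by earlier answers and the algorithm's random choices. By rotational invariance, given $X$, $Z$, the hidden rule and the past, the $\gamma_{j,y}$ for $y\in Y$ are independent standard Gaussians.

We compare three experiments.

1. The algorithm receives the answers above.
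2. Each $u_j$ in the sum over $X$ is replaced by $u_j-\bar u_j$. The answers now involve $\eta$ only at exposed points.
3. The answers are as in Experiment 2, but the values $\eta(x)$ for $x\in X$ are replaced by independent uniform labels, unrelated to the hidden rule.

Call a run *clean* if it names no hit, distinct exposed points have distinct addresses, and every $u_j$ satisfies (3). Given $(X,Z)$, cleanliness depends only on the run and on $(J,R_1,R_2)$.

Fix a regular $(X,Z)$. In Experiment 3, the run is independent of $(J,R_1,R_2)$, so we may condition on it.

- A narrow cube is a hit only if some $a\ne0$ is orthogonal to all its free columns in $R_1$. This has probability at most $L(1-k/(2M))^{M/2}\le Lq^{-70}$. There are at most $q$ cubes.
- By Lemma 5, at most $5Dq^2=10q^{34}$ points are exposed. Two given points of $X$ share an address with probability at most $(1-k/M)^{M/4}\le q^{-70}$. There are at most $50q^{68}$ exposed pairs.
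- By Lemma 6, the probability that there is no hit but some $u_j$ violates (3) is at most $q^{-35}$.

Thus Experiment 3 is clean with probability $1-o(1)$.

Next fix $(J,R_1,R_2)$ as well. In Experiment 2, draw the entries of $\Gamma$ only when they are needed. As long as exposed points have distinct addresses, each newly exposed point receives an independent uniform label. Experiments 2 and 3 therefore have the same law on runs with distinct addresses. Hence Experiment 2 is also clean with probability $1-o(1)$.

Finally, fix the whole hidden rule and suppose that (2) holds. Couple Experiments 1 and 2 one answer at a time. Suppose that they agree so far and that the run, including the current $u_j$, is clean. By Lemma 5 and (3), the means of the next answers differ by
$$\Bigl|\sum_{x\in X}\bar u_j(x)f_y(x)\Bigr|\le3q^{-5}\le q^{-4}.$$
Two Gaussians of variance 1 with such means can be coupled to differ with probability at most $q^{-4}$. There are at most $q^2L\le q^3$ answers. So the probability that the experiments separate while still clean is at most $1/q$.

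Experiment 1 can name a hit only if they separate in this way, or Experiment 2 is not clean, or regularity or (2) fails. By the above and Lemmas 1 and 4, these events have total probability $o(1)$. □

### 5.3 The Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $P\ge2$ and $Q\ge m\ge2$,*
$$\rho(m,P,Q)\ge c\,H/\log Q.$$
*The bound holds on planar networks with unit lengths, even if the planner is given the support of the prior.*

*Proof.* Let $M=\lfloor H/19\rfloor$, and let $q$ be the least power of two that is at least $Q+2$. Then $M\le q$. If $M<10^5\ln q$, or if $q$ is below an absolute constant, the claim holds for small $c$ because every ratio is at least 1.

Otherwise use the instance of Section 4. Call it *good* if the conclusions of Lemmas 1 and 4 hold. A good instance has at most $m$ roads, total weight at most $P$, and the fixed support $\Omega\times Y$.

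Let $\ell=\lfloor M/400\rfloor$, so that $\ell\le L/200$. From a $Q$-query planner we build a cube algorithm. It names $\Omega$, picks $x$ uniformly from $X$, and simulates the first $\ell$ moves of the planner. It answers queries by naming cubes, reports sensor states from $x$, and reports every visited exit as blocked. Let $Y'$ be the set of visited exits. Finally, it names the cube $C$ that fixes the visited sensors to their observed states, and pads its list to length $q$. The cube $C$ is narrow.

On a good instance the simulated history has positive probability, so the planner's behavior is defined. If the answers fit no admissible prior, the cube algorithm completes its list arbitrarily. By Lemma 7, $C$ is a hit with probability $o(1)$.

Fix a good instance and the planner's random choices. The map $x\mapsto(C,Y')$ is computed by a binary decision tree of depth at most $\ell$. Its at most $2^\ell$ leaves partition $\Omega$. If a leaf $C$ is not a hit, then $\mathbb E_\mu[\mathbf 1_Cf_y]=0$ for all $y$. By (2),
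$$\bigl|\{x\in X\cap C:\eta(x)\in Y'\}\bigr|\le\frac\ell L\,|X\cap C|+\ell\bigl(\sqrt{Kn}+K\bigr).$$
Since $2^\ell\le(2n)^{1/4}$, the sum over these leaves is at most $n/200+o(n)$.

It follows that, with probability at least $0.9$, the instance is good and $\eta(x)\notin Y'$. Fix a good instance for which $\eta(x)\notin Y'$ has probability at least $0.9$ over $x$ and the planner's choices.

When $\eta(x)\notin Y'$, the real trip in configuration $(x,\eta(x))$ agrees with the simulation for $\ell$ moves and has not yet reached $t$. Each planted configuration has probability at least $1/(2n)$. The expected cost is therefore at least $0.45\,\ell=\Omega(H)$, whereas $\mathrm{OPT}\le56k+4=O(\log Q)$. □

## 6 A MATCHING PLANNER

HSPD itself does not attain Theorem 2, however its exploration parameter $\alpha$ is tuned. Take $M$ sensors at distance 1 that show independent fair bits. Add three exits at distance 2, with unit roads to $t$, exactly one of which is open, chosen uniformly and independently of the sensors. HSPD deletes roads that are open with probability below $1/2$, so it finds no exploitation path. Its shortest exploration path leads to an unread sensor. It therefore reads all $M$ sensors, although $\mathrm{OPT}=O(1)$ and $P=3\cdot2^M$.

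### 6.1 Algorithm

The planner below seeks about $\log\Lambda$ bits of information in each round, where $\Lambda$ is an integer with $16\le\Lambda\le2^m$.

A *probe* is a prefix-closed table that maps observation sequences, starting at $s$, to moves along roads just seen to be open. A run stops at $t$ or at a sequence with no entry. The probe has *budget* $B$ if no run travels farther than $B$. Given the current posterior $p'$, a run is a *$\theta$-success* if it reaches $t$ or its final observation sequence has $p'$-probability at most $\theta$.

The *score* of a probe on a sample of configurations is the fraction on which it either reaches $t$ or ends with a sequence produced by at most a $2/\Lambda$ fraction of the sample. Let $B_0$ be the least road length, let $c_0$ be a large constant, and put
$$R=\Bigl\lceil8\Bigl(1+\frac H{\log(\Lambda/4)}\Bigr)\Bigr\rceil.$$

**Algorithm 1.** For phases $i=0,1,2,\dots$, put $B_i=2^iB_0$ and proceed as follows, stopping on arrival at $t$.

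1. If no road has length in $(B_i/m,B_i]$, run depth-first search from $s$ on the open roads of length at most $B_i$, returning to $s$.
2. Otherwise perform $R$ rounds. In each round:
   - Draw $c_0\Lambda m^3$ independent configurations from the current posterior.
   - Among probes with budget $B_i$ and at most $\Lambda m^2$ entries, choose one of maximum score.
   - Run it, and retrace the route to $s$.

Given the observed road states, the samples carry no information about the true configuration. The posterior is therefore always the prior conditioned on those states.

### 6.2 Guarantee

**Lemma 8.** *In a round with posterior $p'$ and budget $B$, the run is a $(4/\Lambda)$-success with probability at least $p'(C^*\le B)-1/8$.*

*Proof.* Between consecutive first visits to sites, $\pi^*$ learns nothing and so follows a simple path. It therefore makes at most $m^2$ moves.

Keep those entries of $\pi^*$ whose observation sequence has $p'$-probability greater than $1/\Lambda$ and whose move keeps the distance within $B$. Sequences of equal length are disjoint events, so this probe has at most $\Lambda m^2$ entries. It is a $(1/\Lambda)$-success whenever $C^*(h)\le B$.

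An entry is specified by its parent entry, its last observation and its move. Hence there are $\exp(O(\Lambda m^3))$ candidate probes. Each observation sequence corresponds to one of at most $3^m$ partial configurations. For large $c_0$, Chernoff and Hoeffding bounds give both of the following with probability at least $23/24$.

- Every partial configuration of probability at most $1/\Lambda$ has sample frequency at most $2/\Lambda$. Every one of probability above $4/\Lambda$ has frequency above $2/\Lambda$.
- For every candidate and each $\theta\in\{1/\Lambda,4/\Lambda\}$, the frequency of $\theta$-success is within $1/24$ of its probability.

By the first property, each score lies between the frequencies of $(1/\Lambda)$-success and $(4/\Lambda)$-success. By the second, the chosen probe is then a $(4/\Lambda)$-success with probability at least $p'(C^*\le B)-2/24$. Allowing for a bad sample loses another $1/24$. □

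**Lemma 9.** *Let $a_i$ be the probability that phase $i$ begins. Then*
$$a_{i+1}\le a_i/4+\Pr[C^*>B_i].$$

*Proof.* A depth-first phase reaches $t$ whenever $C^*(h)\le B_i$, so consider a sampling phase. Let $p_0$ be the posterior at its start.

The posterior probability of the true configuration $h$ never decreases. A $(4/\Lambda)$-success that does not reach $t$ multiplies it by at least $\Lambda/4$. The phase thus contains at most $1+\log(1/p_0(h))/\log(\Lambda/4)$ successes. The entropy of $p_0$ is at most $H$, so the expected number of successes in the phase is at most $a_iR/8$.

Each round takes place with probability at most $a_i$. It takes place with $C^*\le B_i$ with probability at least $a_{i+1}-\Pr[C^*>B_i]$. By Lemma 8, the expected number of successes is therefore at least
$$R\bigl(a_{i+1}-\Pr[C^*>B_i]-a_i/8\bigr).$$
Comparing the two bounds proves the lemma. □

**Theorem 3.** *For all $m,P\ge2$ and $Q\ge m^8$, there is a $Q$-query planner, with unrestricted computation, whose ratio on undirected networks is $O(1+H/\log Q)$. It uses its queries only to sample from its current posterior.*

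*Proof.* If $m$ is below an absolute constant, use the query-free planner of Section 3. Otherwise run Algorithm 1 with $\Lambda=\min\{\lfloor Q^{1/8}\rfloor,2^m\}$.

Each road causes at most $\log m+1$ sampling phases. Each such phase has $R=O(m)$ rounds, and each round uses $O(\Lambda m^4)$ queries. The total is $O(\Lambda m^6\log m)$, which is at most $\Lambda m^7\le Q$ for large $m$.

Phase $i$ costs at most $2RB_i$. The sum $\Sigma=\sum_ia_iB_i$ is finite, because a sufficiently late phase searches all reachable roads. Lemma 9 gives
$$\Sigma\le B_0+\frac\Sigma2+2\sum_iB_i\Pr[C^*>B_i]\le\mathrm{OPT}+\frac\Sigma2+4\,\mathrm{OPT}.$$
Thus $\Sigma\le10\,\mathrm{OPT}$, and the expected cost is at most $20R\cdot\mathrm{OPT}$. For either value of $\Lambda$, we have $R=O(1+H/\log Q)$. □

## 7 CONCLUSION

For planners that reach the prior through $Q\ge m^8$ probability queries, the best worst-case ratio for undirected BCTP is $\Theta(1+\min\{m,\log P\}/\log Q)$. In this range, exact inference improves on posterior sampling by at most a constant factor. The dependence of HSPD on $\log P$ is therefore inherent in its access to the prior, up to the factor $\log Q$.

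Algorithm 1 is economical in queries but uses exhaustive search, so Theorem 1 does not determine the best polynomial-time ratio. We have also not settled smaller query budgets, or priors that are uniform on their support, since our masking needs unequal weights. Better guarantees for particular models, such as the mixtures used in [13], must rely on some property beyond the availability of exact inference.
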